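\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}_\alpha}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\begin{document}
\begin{frontmatter}

\title{Sparse Recovery at All Noise Levels via One Two-Homogeneous Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted difference of squared norms (WDSN) $\ell_1^2-\eta\ell_2^2$ scales like the least-squares loss, so one regularization parameter serves all data amplitudes at a given signal-to-noise ratio. We ask whether one regularizer can also serve all noise levels. WDSN cannot, but another two-homogeneous penalty can, and we determine the exact first-order cost. Suppose that the sensing matrix has a small restricted isometry constant and a moderate spectral norm. Among all fixed regularizers that recover $K$-sparse signals in $\R^n$ as the noise vanishes, the best worst-case risk on $k$-sparse signals, in units of the noise variance, is asymptotically
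\[
2k\log(en/k)+4K^2\log^2(en/K)/n,\qquad 1\le k\le K.
\]
The lower bound assumes no convexity, separability or homogeneity. A single explicit penalty, a minimum of weighted differences of squared norms, attains it for all $k$ at once. Hence least squares with a fixed regularizer can match the minimax risk for known noise level and known sparsity if and only if $K=o(\sqrt{n/\log n})$. We also give the proximal operator of the penalty in closed form, and an algorithm that reaches the same risk in logarithmically many iterations.
\end{abstract}

\begin{keyword}
compressed sensing \sep two-homogeneous regularization \sep unknown noise level \sep minimax risk \sep restricted isometry property \sep proximal operator
\end{keyword}
\end{frontmatter}

\section{Introduction}

In noisy compressed sensing, a sparse vector $x\in\R^n$ is estimated from
\[
b=Ax+\sigma g,\qquad g\sim\mathcal N(0,I_m),
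\]
where $A\in\R^{m\times n}$ is known and the noise level $\sigma$ usually is not. Put $\psi(k):=k\log(en/k)$ and $\psi(0):=0$. For orthogonal and for sufficiently large Gaussian designs, the minimax squared error over $k$-sparse signals is asymptotically $2\sigma^2\psi(k)$ \cite{DJHS,SuCandes}. Penalized least squares attains this value without knowing $k$ \cite{ABDJ,WuZhou,SuCandes}, provided that the penalty is calibrated to $\sigma$.

The standard remedies for unknown $\sigma$ change the form of the problem. The square-root Lasso and square-root Slope replace the squared loss \cite{BCW,Derumigny}, and the scaled Lasso introduces a scale variable \cite{SunZhang}. The model selection rule of Baraud, Giraud and Huet \cite{BGH} multiplies the residual by a complexity factor. None of these has the form of a squared loss plus a fixed function of the signal.

The WDSN functional $\mathcal R_\eta(z)=\|z\|_1^2-\eta\|z\|_2^2$, $0\le\eta\le1$, of Li and Ding \cite{LiDing} suggests another route. Yu and Huang \cite{YuHuang} developed its recovery theory and stressed that it is two-homogeneous, like the squared loss. In their rescaling experiment, one parameter $\lambda$ works across six orders of magnitude of the data. That experiment rescales signal and noise together, however. When the noise alone varies, they choose $\lambda$ in proportion to $\sigma$.

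This raises the question of whether the remaining dependence on $\sigma$ can be removed. We therefore study
\begin{equation}\label{eq:model}
\mathcal P_R:\qquad \min_{z\in\R^n}\ \tfrac12\|Az-b\|_2^2+R(z),
\end{equation}
where $R$, including any regularization parameter, is fixed once and for all. It may depend on $A$ and on an upper bound $K$ for the sparsity, but not on $b$, $\sigma$ or the true sparsity $k$. How small can the risk of $\mathcal P_R$ be, relative to $\sigma^2$, uniformly over all noise levels and signal amplitudes? Under a restricted isometry property (RIP) and a spectral norm bound, we show that the answer is, to first order,
\begin{equation}\label{eq:M}
M_k:=2\psi(k)+\frac{4\psi(K)^2}{n},\qquad 1\le k\le K.
\end{equation}

We are not aware of an earlier treatment of this question. The closest work is that of Liu \cite{Liu}, who asks whether one regularizer can reproduce the posterior means of a prior at two noise levels, and derives an excess Bayes risk from the monotonicity of proximal maps. Celentano and Montanari \cite{CM} prove lower bounds for convex penalties at a given noise level. On the constructive side, the indicator of the $K$-sparse vectors and its quadratic envelope \cite{CGO} need no noise level. The indicator, however, has risk of order $\sigma^2\psi(K)$ even at the zero signal.

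Each direction has its own difficulty. The lower bound must cover arbitrary functions $R$. We use only that the fitted value is a subgradient of a convex potential, a fact familiar for proximal maps \cite{GN}. For the upper bound, the threshold must follow $\sigma$ although $R$ never sees the residual. Our penalty lets a small dense multiple of the noise enter the estimate, and the cost of this dense part sets the threshold. The lower bound shows that the size of this leak is optimal.

The paper makes four contributions. First, we show that WDSN, and every nonconstant lower semicontinuous convex or separable penalty, has unbounded relative risk. Second, we prove the lower bound \eqref{eq:M} for all regularizers, and show that its second term is already forced by a bounded range of noise levels. Third, we construct a continuous, symmetric, two-homogeneous penalty, independent of $A$, that attains \eqref{eq:M} for all $k\le K$. Fourth, we compute its proximal operator and give an efficient algorithm with the same risk.

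Section~\ref{sec:exact} derives the consequences of exact recovery for an arbitrary regularizer. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:prox} treats the proximal operator, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:end} concludes.

\section{Exact Recovery via a Fixed Regularizer}\label{sec:exact}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Sigma_k$ for the set of $k$-sparse vectors. The Euclidean norm of the $j$ largest entries of $z$ in magnitude is $\|z\|_{(j)}$, with $\|z\|_{(0)}=0$. Throughout, $1\le K\le n/2$.

\begin{definition}[Regularized estimator]
Let $R:\R^n\to\R\cup\{+\infty\}$ be any function that is not identically $+\infty$. A regularized estimator is a Borel map $\hat x:\R^m\to\R^n$ such that $\hat x(b)$ solves $\mathcal P_R$ for every $b$. Its relative risks are
\[
r_k(\sigma):=\sup_{x\in\Sigma_k}\sigma^{-2}\,\E\|\hat x(Ax+\sigma g)-x\|^2,
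\qquad r_k:=\sup_{\sigma>0}r_k(\sigma).
\]
It is $K$-consistent if, for every $x\in\Sigma_K$, there are $b_i\to Ax$ with $\hat x(b_i)\to x$.
\end{definition}

\begin{remark}\label{rem:cons}
Consistency is a weak requirement. It holds if $\hat x(Ax)=x$ on $\Sigma_K$. It also holds if $r_K<\infty$, since then $\E(\|\hat x(b)-x\|^2+\|b-Ax\|^2)\le\sigma^2(r_K+m)$ for every $\sigma$.
\end{remark}

To a regularized estimator we attach the potential
\[
\Phi(b):=\max_{z}\big\{\langle b,Az\rangle-\tfrac12\|Az\|^2-R(z)\big\}.
\]
The maximum is attained at $\hat x(b)$. Hence $\Phi$ is finite and convex, and $A\hat x(b)\in\partial\Phi(b)$. By adding a constant to $R$, we assume $\Phi(0)=0$. A finite convex function of one variable is the integral of any selection of its subgradients, so
\begin{equation}\label{eq:integral}
\Phi(s_1b)-\Phi(s_0b)=\int_{s_0}^{s_1}\langle\hat x(sb),A^\top b\rangle\,ds .
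\end{equation}
Let $P_S$ be the orthogonal projector onto the span of the columns of $A$ indexed by $S$, and put $W(b):=\max_{|S|\le K}\|P_Sb\|^2$.

\begin{lemma}\label{lem:potential}
If $\hat x$ is a $K$-consistent regularized estimator, then $\Phi(b)\ge\frac12W(b)$ for all $b$. If, in addition, $R$ is lower semicontinuous, then $R$ is constant on $\Sigma_K$.
\end{lemma}

\begin{proof}
The graph of $\partial\Phi$ is closed, so $Ax\in\partial\Phi(Ax)$ for all $x\in\Sigma_K$. Applying this to $sx$ and integrating over $s\in[0,1]$ gives $\Phi(Ax)=\frac12\|Ax\|^2$. The subgradient inequality at $Ax$ now reads
\[
\Phi(b)\ge\langle Ax,b\rangle-\tfrac12\|Ax\|^2 .
\]
The maximum of the right-hand side over $x\in\Sigma_K$ is $\frac12W(b)$. If $R$ is lower semicontinuous, then $x=\lim\hat x(b_i)$ solves $\mathcal P_R$ for $b=Ax$. Thus $\Phi(Ax)=\frac12\|Ax\|^2-R(x)$, and $R(x)=0$.
\end{proof}

\begin{corollary}\label{cor:wdsn}
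For $R=\lambda\mathcal R_\eta$ with $\lambda>0$, one has $r_2=\infty$, and also $r_1=\infty$ if $\eta<1$. For every nonconstant lower semicontinuous $R$ that is convex or separable, one has $r_1=\infty$.
\end{corollary}

\begin{proof}
We use Remark~\ref{rem:cons} and Lemma~\ref{lem:potential}. The first claim follows from $\mathcal R_\eta(e_1)=1-\eta$ and $\mathcal R_\eta(e_1+e_2)=4-2\eta$. A separable function that vanishes on the coordinate axes vanishes everywhere. A convex function that vanishes on the axes is nonpositive everywhere, and is then zero because $0=2R(0)\le R(z)+R(-z)$.
\end{proof}

Lemma~\ref{lem:potential} says that the potential grows at a definite rate in every direction. By \eqref{eq:integral}, the estimator therefore cannot stay close to zero along a ray.

\begin{lemma}[Forced response]\label{lem:leak}
Let $\hat x$ be a $K$-consistent regularized estimator, and let $b$ be a square-integrable random vector. Then
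\[
\big(\E W(b)\big)^2\le \E\|A^\top b\|^2\cdot\sup_{s>0}\E\|s^{-1}\hat x(sb)\|^2 .
\]
If $\hat x$ takes values in $\Sigma_q$, then $\|A^\top b\|$ may be replaced by $\|A^\top b\|_{(q)}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:potential} and \eqref{eq:integral} give
\[
W(b)\le\int_0^1 2s\,\|s^{-1}\hat x(sb)\|\,\|A^\top b\|\,ds,
\]
with $\|A^\top b\|_{(q)}$ in the sparse case. Take expectations and apply the Cauchy--Schwarz inequality for each $s$.
\end{proof}

\section{Risk Lower Bound under a $\delta_{2K}$-RIP Condition}\label{sec:lower}

We now turn Lemma~\ref{lem:leak} into a sharp risk bound. One parameter measures the quality of the sensing matrix.

\begin{definition}[Design parameter]
Let $\delta_{2K}$ be the least number such that $|\|Az\|^2-\|z\|^2|\le\delta_{2K}\|z\|^2$ for all $z\in\Sigma_{2K}$. Put
\[
\delta:=\max\big\{\delta_{2K},\ \|A\|^2\psi(K)/n\big\}.
\]
\end{definition}

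For $A=I$, one has $\delta=\psi(K)/n$, which is small whenever $K/n$ is. If $A$ has independent $\mathcal N(0,1/m)$ entries and $\psi(K)\le m\le n$, then $\delta=O(\sqrt{\psi(K)/m})$ with high probability \cite[Chapter~9]{FR}. Thus $\delta$ is small in the usual sampling regime.

From now on, $\delta$ is assumed sufficiently small. The symbol $o(1)$ denotes a quantity bounded in absolute value by a function of $\delta$ alone that tends to zero as $\delta\to0$. In particular, all estimates are uniform in $m,n,K,k,A,R$ and $x$. The squared column norms of $A$ lie in $[1-\delta,1+\delta]$, so $\|A\|^2\ge\frac12$ and $K\le\psi(K)\le2\delta n$. With $\ell:=\log(en/K)$, it follows that
\begin{equation}\label{eq:small}
\big|\|A\|_F^2-n\big|\le\delta n,\qquad 1/\ell=o(1),\qquad j\le\psi(j)/\ell\quad(0\le j\le K).
\end{equation}
The function $\psi$ is increasing on $[0,n]$. We also use three standard facts about Gaussian vectors \cite{BLM}.
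\begin{itemize}
\item[(G1)] If $\varphi$ is $L$-Lipschitz, then $\operatorname{Var}\varphi(g)\le L^2$, and $\PP\{\varphi(g)>\E\varphi(g)+L\sqrt{2s}\}\le e^{-s}$ for $s\ge0$.
\item[(G2)] (Sudakov--Fernique.) If $X,X'$ are centered Gaussian vectors with $\E(X_i-X_j)^2\ge\E(X'_i-X'_j)^2$ for all $i,j$, then $\E\max_iX_i\ge\E\max_iX'_i$.
\item[(G3)] The expected maximum of $N$ centered Gaussian variables of variance at most one is at most $\sqrt{2\log N}$. For independent standard variables, it is asymptotic to $\sqrt{2\log N}$ as $N\to\infty$.
\end{itemize}

For $1\le k\le K$, fix $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. Let $\mathcal X_k$ be the set of vectors with one entry equal to $1$ in each block and all other entries zero.

\begin{lemma}\label{lem:width}
One has $\E\max_{x\in\mathcal X_K}\langle Ax,g\rangle\ge(1-o(1))\sqrt{2K\psi(K)}$. Moreover, $\E W(y+g)\ge(2-o(1))\psi(K)$ for every fixed $y\in\R^m$.
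\end{lemma}

\begin{proof}
Differences of elements of $\mathcal X_K$ are $2K$-sparse. By (G2), the expected maximum is therefore at least $\sqrt{1-\delta}$ times its value for $A=I_n$. That value is $(1+o(1))K\sqrt{2\log\lfloor n/K\rfloor}$ by (G3), which proves the first claim. For $x\in\mathcal X_K$, we have $\langle Ax,g\rangle\le\sqrt{(1+\delta)K\,W(g)}$. Jensen's inequality then gives the second claim for $y=0$. Since $W$ is convex and even,
\[
\E W(g)\le\tfrac12\E W(g+y)+\tfrac12\E W(g-y)=\E W(y+g).\qedhere
\]
\end{proof}

The next lemma uses the classical block prior (see, e.g., \cite{SuCandes}) and the change of measure from strong converses in channel coding \cite{VerduHan}.

\begin{lemma}\label{lem:prior}
For $1\le k\le K$, there is a random $x\in\Sigma_k$, independent of $g$ and of constant norm, such that
\[
\|x\|^2=(2-o(1))\psi(k),\qquad \E\big\|\E[x\mid Ax+g]\big\|^2=o(1)\psi(k).
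\]
\end{lemma}

\begin{proof}
Put $N=\lfloor n/k\rfloor$, $L=\log N$ and $\tau^2=2(L-2L^{2/3})/(1+\delta)$. Then $1/L=o(1)$. Let $x$ be uniform on $\tau\mathcal X_k$, so that $\|x\|^2=k\tau^2=(2-o(1))\psi(k)$.

Fix a block $B$. Conditioning also on $x_{B^c}$ can only increase the second moment of the conditional mean of $x_B$. The observation then reduces to $y=\tau Ae_I+g$, with $I$ uniform on $B$. Writing $\pi_i(y)=\PP(I=i\mid y)$, we obtain
\[
\E\big\|\E[x_B\mid Ax+g]\big\|^2\le\tau^2\,\E\sum_{i\in B}\pi_i(y)^2=\tau^2\,\E\pi_I(y).
\]
Let $\rho_i$ be the density of $\mathcal N(\tau Ae_i,I_m)$ with respect to $\mathcal N(0,I_m)$, and put $Q=e^{L-L^{2/3}}$. Given $I$, the variable $\log\rho_I(y)$ has mean $\tau^2\|Ae_I\|^2/2\le L-2L^{2/3}$ and variance $\tau^2\|Ae_I\|^2\le2L$. Chebyshev's inequality gives $\PP\{\rho_I(y)>Q\}\le2L^{-1/3}$. On the other hand,
\[
\E\big[\pi_I(y)\mathbf 1_{\rho_I(y)\le Q}\big]
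=\frac1N\sum_{i\in B}\E\big[\rho_i(g)\pi_i(g)\mathbf 1_{\rho_i(g)\le Q}\big]
\le\frac QN=e^{-L^{2/3}} .
\]
Thus $\E\pi_I(y)=o(1)$. Summing over the $k$ blocks finishes the proof.
\end{proof}

\begin{theorem}[Lower bound for every regularizer]\label{thm:lower}
Every $K$-consistent regularized estimator satisfies
\[
r_k\ge(1-o(1))\Big(2\psi(k)+\frac{4\psi(K)^2}{n}\Big),\qquad 1\le k\le K.
\]
\end{theorem}

\begin{proof}
Assume $r_k<\infty$. Take $x$ from Lemma~\ref{lem:prior}, and put $b=Ax+g$. Choose $0<\omega=o(1)$ with $\E\|\E[x\mid b]\|^2\le\omega^2\psi(k)$. For $s>0$, let $X_s=s^{-1}\hat x(sb)$. Since $sb$ is an observation of $sx$ at noise level $s$,
\begin{align*}
r_k\ge\E\|X_s-x\|^2&=\|x\|^2+\E\|X_s\|^2-2\,\E\langle X_s,\E[x\mid b]\rangle\\
&\ge\|x\|^2-\omega\psi(k)+(1-\omega)\,\E\|X_s\|^2 .
\end{align*}
By \eqref{eq:small} and the definition of $\delta$,
\[
\E\|A^\top b\|^2\le\|A\|_F^2+(1+\delta)\|A\|^2\|x\|^2=(1+o(1))n .
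\]
Lemmas~\ref{lem:leak} and~\ref{lem:width} now give $\sup_s\E\|X_s\|^2\ge(4-o(1))\psi(K)^2/n$, and the claim follows.
\end{proof}

Regularizers that return sparse solutions pay more.

\begin{corollary}\label{cor:sparse}
If a $K$-consistent regularized estimator takes values in $\Sigma_q$, $1\le q\le n$, then $r_0\ge(\frac12-o(1))\psi(K)^2/\psi(q)$.
\end{corollary}

\begin{proof}
The entries of $v=A^\top g$ have variance at most $2$, so $\E e^{v_i^2/8}\le\sqrt2$. By Jensen's inequality,
\[
\E\|v\|_{(q)}^2\le8q\log\Big(q^{-1}\sum_{i=1}^n\E e^{v_i^2/8}\Big)\le8\psi(q).
\]
Apply Lemma~\ref{lem:leak} with $b=g$, and then Lemma~\ref{lem:width}.
\end{proof}

In particular, if $q=O(K)$, then the relative risk at the zero signal is at least of order $\psi(K)$, and there is no adaptation to $k$.

The proof of Theorem~\ref{thm:lower} used arbitrarily small noise. The next result shows that a bounded range of noise levels already forces the second term of \eqref{eq:M}.

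\begin{proposition}[Bounded range of noise levels]\label{prop:range}
Suppose that a regularized estimator satisfies $r_K(\sigma_0)\le\beta\psi(K)$ at one noise level $\sigma_0$. Then, for every $\Lambda>1$,
\[
\sup_{\sigma_0\le\sigma\le\Lambda\sigma_0}r_0(\sigma)\ge\frac{4\psi(K)^2}{n}
\bigg(1-o(1)-5\|A\|\sqrt{\frac{\beta}{\Lambda^2-1}}\bigg)_+^2 .
\]
\end{proposition}

\begin{proof}
Replacing $R$ by $\sigma_0^{-2}R(\sigma_0\,\cdot)$, we may take $\sigma_0=1$. Denote the supremum by $\bar r$, and assume that it is finite. Put $\tau=\sqrt{\Lambda^2-1}$ and $\Psi(y)=\E\Phi(y+g)$. The function $\Phi$ has an affine minorant, and $\Phi(b)\le\langle A\hat x(b),b\rangle$. Hence $\Psi$ is a well-defined convex function that is finite on $A\Sigma_K$.

For $x\in\Sigma_K$, let $d(x)=A\,\E\hat x(Ax+g)-Ax$. Then $Ax+d(x)\in\partial\Psi(Ax)$ and $\|d(x)\|\le\Delta:=\|A\|\sqrt{\beta\psi(K)}$. Integration along $s\mapsto sAx$ gives $\Psi(Ax)-\Psi(0)\ge\frac12\|Ax\|^2-\Delta\|Ax\|$. By the subgradient inequality at $Ax$,
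\[
\Psi(y)-\Psi(0)\ge\langle Ax,y\rangle-\tfrac12\|Ax\|^2-2\Delta\|Ax\|+\langle d(x),y\rangle .
\]
Take $y=\tau g$, and let $x$ maximize $\langle Ax,g\rangle$ over $\tau\sqrt{2\psi(K)/K}\,\mathcal X_K$. This set has at most $e^{\psi(K)}$ elements, and $\|Ax\|^2\le2(1+\delta)\tau^2\psi(K)$ on it. By Lemma~\ref{lem:width}, the first term on the right has mean at least $(2-o(1))\tau^2\psi(K)$. By (G3), the last term has mean at least $-\tau\Delta\sqrt{2\psi(K)}$. Therefore
\[
\E\Psi(\tau g)-\Psi(0)\ge(1-o(1))\tau^2\psi(K)-5\tau\Delta\sqrt{\psi(K)} .
\]
The left-hand side equals $\E[\Phi(\Lambda g)-\Phi(g)]$. By \eqref{eq:integral} and the Cauchy--Schwarz inequality, this is at most $\frac12\tau^2\|A\|_F\sqrt{\bar r}$. The claim follows from \eqref{eq:small}.
\end{proof}

\section{Stable Recovery via Trimmed Differences of Squared Norms}\label{sec:upper}

The preceding sections show that a good regularizer must be constant on $\Sigma_K$ and yet must return solutions that are far from sparse. The following penalty does both.

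\begin{definition}[Trimmed WDSN penalty]
Fix $\alpha\in(0,1]$, and put $\gamma:=2(1+\alpha)$. Define
\begin{equation}\label{eq:penalty}
\T(z):=\min_{0\le j\le K}\frac{\|z\|^2-\|z\|_{(j)}^2}{2c_j},
\qquad c_j:=\frac{\gamma}{n}\big[(1+\alpha)\psi(K)-\psi(j)\big]>0 .
\end{equation}
\end{definition}

The function $\T$ is continuous, two-homogeneous, and invariant under signed permutations. Its zero set is $\Sigma_K$. A single difference $\|z\|^2-\|z\|_{(j)}^2$ was used in \cite{TTG} to encode a cardinality constraint. In the rest of the paper, the constants $C$, the terms $o(1)$ and the required smallness of $\delta$ may also depend on $\alpha$.

For $0\le j\le K$, put
\[
H_j:=(I+c_jAA^\top)^{-1},\qquad G_j:=A^\top H_jA,\qquad J_j(u):=\langle b-Au,H_j(b-Au)\rangle .
\]
For a set $S$ with $|S|=j\le K$, let $u^S$ minimize $J_j$ over the vectors supported in $S$. It is unique by the RIP. Define
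\[
x^S:=u^S+c_jA^\top H_j(b-Au^S),\qquad V(S):=J_j(u^S),\qquad V^*:=\min_{|S|\le K}V(S).
\]

\begin{lemma}[Reduction to supports]\label{lem:reduce}
The solutions of $\mathcal P_{\T}$ are exactly the vectors $x^S$ with $V(S)=V^*$.
\end{lemma}

\begin{proof}
The value $2\T(z)$ is the minimum of $\|z-u\|^2/c_{|S|}$ over all $S$ and $u$ with $|S|\le K$ and $\supp u\subseteq S$. Fix such a pair, and put $j=|S|$ and $w=z-u$. The function $\|Aw-(b-Au)\|^2+\|w\|^2/c_j$ has the unique minimizer $w=c_jA^\top H_j(b-Au)$, and its minimum is $J_j(u)$. It remains to minimize over $u$ and $S$.
\end{proof}

Eliminating a ridge component in this way is the device behind the lava estimator \cite{Lava}. The resulting criterion $V(S)$ is a relative of the multiplicative rule in \cite{BGH}.

Since $c_j\|A\|^2\le c_0\|A\|^2\le8\delta$, we have $(1-8\delta)I\preceq H_j\preceq I$. Hence
\begin{equation}\label{eq:G}
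\big|\langle h,(G_j-I)h\rangle\big|\le9\delta\|h\|^2\quad(h\in\Sigma_{2K}),
\qquad 0\preceq c_jG_j\preceq8\delta I .
\end{equation}
Also $H_j-H_i=(c_i-c_j)AA^\top H_iH_j$, and these matrices commute. Thus, for all $i,j$ and $y\in\R^m$,
\begin{equation}\label{eq:H}
\langle y,(H_j-H_i)y\rangle=\theta\gamma\,\big(\psi(j)-\psi(i)\big)\frac{\|A^\top y\|^2}{n}
\quad\text{for some }\theta\in[1-16\delta,1].
\end{equation}
For $y=\sigma g$, the last factor is close to $\sigma^2$. This is how the fixed penalty charges about $\gamma\sigma^2\psi(j)$ for a support of size $j$.

For the next three lemmas, let $\sigma=1$, $1\le k\le K$ and $x\in\Sigma_k$. Fix $S_0\supseteq\supp x$ with $|S_0|=k$, and put
\[
v^j:=A^\top H_jg,\qquad \xi:=\|A^\top g\|^2/n,\qquad
\mathcal E:=\big\{|\sqrt\xi-1|\le4\sqrt\delta\big\}.
\]

\begin{lemma}[Noise bounds]\label{lem:noise}
One has $\E\xi^2\le12$ and $\PP(\mathcal E^c)\le2e^{-\psi(K)}$. There is a random variable $Z\ge0$ with $\PP(Z>z)\le3e^{-z}$ such that, for every $S$ with $|S|=j\le K$,
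\begin{equation}\label{eq:noise}
\|v^j_{S\cup S_0}\|^2\le2\psi(|S\setminus S_0|)+o(1)\big(\psi(k)+\psi(j)\big)+6Z .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:small}, $|\E\xi-1|\le\delta$. As $\xi$ is a nonnegative Gaussian quadratic form, $\E\xi^2\le3(\E\xi)^2\le12$. The map $g\mapsto\sqrt\xi$ is Lipschitz with constant $\|A\|/\sqrt n\le\sqrt{\delta/\psi(K)}$. By (G1), $|\E\sqrt\xi-1|\le2\delta$, and $\sqrt\xi$ deviates from its mean by more than $\sqrt{2\delta}$ with probability at most $2e^{-\psi(K)}$. This bounds $\PP(\mathcal E^c)$.

If $|D|=f\le K$, then $\|A_D^\top H_j\|\le\sqrt{1+\delta}$. By (G1), the inequality
\begin{equation}\label{eq:chi}
\|v_D^j\|\le\sqrt{1+\delta}\,\big(\sqrt f+\sqrt{2s}\big)
\end{equation}
fails with probability at most $e^{-s}$. Let $Z$ be the least $z\ge0$ such that, for all $0\le j\le K$, inequality \eqref{eq:chi} holds both for $D=S_0$ with $s=j+z$, and for all $D$ of size $1\le f\le K$ with $s=\psi(f)+f+j+z$. Since $\binom nf\le e^{\psi(f)}$,
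\[
\PP(Z>z)\le e^{-z}\sum_{j\ge0}e^{-j}\Big(1+\sum_{f\ge1}e^{-f}\Big)\le3e^{-z}.
\]
Finally, $(\sqrt f+\sqrt{2s})^2\le(1+\sqrt\ell)f+2(1+1/\sqrt\ell)s$. Apply this to $D=S_0$ and to $D=S\setminus S_0$, add the two bounds, and use \eqref{eq:small}. This gives \eqref{eq:noise}.
\end{proof}

We first bound the error up to a constant. Approximate minimizers are allowed, since they are needed in Section~\ref{sec:alg}. Put
\[
Y:=(1+\xi)\psi(k)+Z+\psi(K)\mathbf 1_{\mathcal E^c}\ \ge 1 .
\]

\begin{lemma}[Control of the sparse part]\label{lem:crude}
Let $|S|=j\le K$, $\supp u\subseteq S$ and $\zeta:=J_j(u)-V^*$. Then
\[
\psi(j)+\|u-x\|^2\le C(Y+\zeta).
\]
\end{lemma}

\begin{proof}
Put $h=u-x$, $U=S\cup S_0$ and $v=v^j$. We have
\[
J_j(u)=\langle g,H_jg\rangle-2\langle v,h\rangle+\langle h,G_jh\rangle,
\qquad V^*\le J_k(x)=\langle g,H_kg\rangle .
\]
Therefore \eqref{eq:G} and \eqref{eq:H} give
\begin{equation}\label{eq:basic}
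(1-9\delta)\|h\|^2-2\|v_U\|\,\|h\|\le\theta\gamma\xi\,\big(\psi(k)-\psi(j)\big)+\zeta .
\end{equation}
The left-hand side is at least $\frac12\|h\|^2-4\|v_U\|^2$. With \eqref{eq:noise}, this yields $\|h\|^2\le C(\psi(j)+Y+\zeta)$.

It remains to bound $\psi(j)$. Off $\mathcal E$, we have $\psi(j)\le\psi(K)\le Y$. On $\mathcal E$, we have $\theta\xi=1+o(1)$. The left-hand side of \eqref{eq:basic} is also at least $-\|v_U\|^2/(1-9\delta)$. Using \eqref{eq:noise} and $|S\setminus S_0|\le j$, we obtain
\[
(\gamma-2-o(1))\,\psi(j)\le C(\psi(k)+Z)+\zeta .
\]
Since $\gamma-2=2\alpha>0$, the lemma follows.
\end{proof}

To get the sharp constant, we compare a support with its own correct part. Call a set $S$ with $|S|\le K$ \emph{acceptable} if $V(S)-V^*\le1+\sqrt\delta\,Y$.

\begin{lemma}[Sharp error bound]\label{lem:sharp}
With maxima taken over all acceptable sets,
\begin{align*}
\E\max_S\|u^S-x\|^2&\le(\gamma+o(1))\,\psi(k),\\
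\E\max_S\|x^S-x\|^2&\le\big((1+\alpha)^4+o(1)\big)M_k .
\end{align*}
\end{lemma}

\begin{proof}
Let $S$ be acceptable. Use the notation of Lemma~\ref{lem:crude} and its proof with $u=u^S$, and put $D=S\setminus S_0$, $f=|D|$ and $t=j-f$. We first work on the event $\mathcal G:=\mathcal E\cap\{Z\le\sqrt\ell\}$. There $Y\le C\psi(k)$, and both $Z$ and $\zeta$ are $o(1)\psi(k)$, because $\psi(k)\ge\ell$. Lemmas~\ref{lem:noise} and~\ref{lem:crude} give
\begin{equation}\label{eq:good}
\psi(j)+\|h\|^2\le C\psi(k),\qquad \|v_U\|^2\le2\psi(f)+o(1)\psi(k).
\end{equation}

\emph{Step 1: false selections are negligible.} The optimality of $u^S$ means that $(G_jh-v)_S=0$. By \eqref{eq:G}, the principal submatrix of $G_j-I$ on $U$ has norm at most $9\delta$. Hence $\|h_D-v_D\|\le9\delta\|h\|$, and \eqref{eq:good} yields
\begin{equation}\label{eq:hD}
\|h_D\|^2\le2\psi(f)+o(1)\psi(k).
\end{equation}
The vector $u'=u^S-h_D$ is supported in $S\cap S_0$, a set of size $t$. Thus $J_j(u^S)\le J_t(u')+\zeta$. Moreover, the optimality of $u^S$ gives $J_j(u')-J_j(u^S)=\langle h_D,G_jh_D\rangle$. With \eqref{eq:G} and \eqref{eq:hD}, we get
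\begin{equation}\label{eq:drop}
J_j(u')-J_t(u')\le2\psi(f)+o(1)\psi(k).
\end{equation}
The residual of $u'$ is $y=g-Ah_{S_0}$. It satisfies
\[
\|A^\top y\|\ge\sqrt{n\xi}-C\|A\|\sqrt{\psi(k)}\ge(1-o(1))\sqrt n .
\]
By \eqref{eq:H}, the left-hand side of \eqref{eq:drop} is therefore at least $(\gamma-o(1))(\psi(j)-\psi(t))$. Next,
\[
\psi(t)+\psi(f)-\psi(j)=t\log\frac jt+f\log\frac jf\le j\log2=o(1)\psi(k),
\]
where terms with a zero factor are omitted, and the last step uses \eqref{eq:small} and \eqref{eq:good}. So \eqref{eq:drop} implies $(\gamma-2)\psi(f)\le o(1)\psi(k)$. By \eqref{eq:good}, $\|v_U\|^2=o(1)\psi(k)$. Inequality \eqref{eq:basic} then gives
\begin{equation}\label{eq:hsharp}
\|h\|^2\le(\gamma+o(1))\,\psi(k)\qquad\text{on }\mathcal G .
\end{equation}

\emph{Step 2: the dense part.} By definition, $x^S-x=h+c_jv-c_jG_jh$. Since $v=(I+c_jA^\top A)^{-1}A^\top g$, we have $\|v\|^2\le n\xi$. Hence, on the whole probability space,
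\begin{equation}\label{eq:dense}
\|x^S-x\|\le\big(\|h\|^2+2c_0\|v_U\|\,\|h\|+nc_0^2\xi\big)^{1/2}+8\delta\|h\| .
\end{equation}
Here $c_0\le16\delta$ and $nc_0^2=4(1+\alpha)^4\psi(K)^2/n$. Together with \eqref{eq:good} and \eqref{eq:hsharp}, this shows that $\|x^S-x\|^2\le((1+\alpha)^4+o(1))M_k$ on $\mathcal G$.

\emph{Step 3: the exceptional event.} Acceptability gives $\zeta\le2Y$, so $\|h\|^2\le CY$ everywhere by Lemma~\ref{lem:crude}. Then \eqref{eq:dense} and $\|v_U\|^2\le n\xi$ give $\|x^S-x\|^2\le C(Y+\xi M_k)$. Now
\[
\PP(\mathcal G^c)\le2e^{-\psi(K)}+3e^{-\sqrt\ell}=o(1),\qquad \psi(K)\,\PP(\mathcal E^c)=o(1),
\]
and $\xi$ and $Z$ have bounded second moments. By the Cauchy--Schwarz inequality, $\E[Y\mathbf 1_{\mathcal G^c}]=o(1)\psi(k)$ and $\E[\xi\mathbf 1_{\mathcal G^c}]=o(1)$. All the bounds above are uniform in $S$, so both assertions follow.
\end{proof}

\begin{theorem}[One penalty for all noise levels]\label{thm:upper}
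Regularized estimators for $R=\T$ exist. Each of them recovers every $x\in\Sigma_K$ exactly from $b=Ax$, and satisfies
\[
r_k\le\big((1+\alpha)^4+o(1)\big)\Big(2\psi(k)+\frac{4\psi(K)^2}{n}\Big)
\qquad\text{for all }1\le k\le K .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, taking the first optimal $S$ in a fixed order defines a Borel estimator. If $b=Ax$ with $x\in\Sigma_K$, the optimal value is zero. Every solution $z$ then has $z\in\Sigma_K$ and $Az=Ax$, so $z=x$ by the RIP. By two-homogeneity, the solutions for $b$ are $\sigma$ times the solutions for $b/\sigma$. It thus suffices to bound the error of all solutions at $\sigma=1$. Optimal sets are acceptable, so Lemma~\ref{lem:sharp} does this.
\end{proof}

\begin{corollary}[Exact risk and adaptation threshold]\label{cor:main}
Along any sequence of problems with $\delta\to0$, the following statements hold.
\begin{itemize}
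\item[(i)] The infimum of $r_k$ over all $K$-consistent regularized estimators is $(1+o(1))M_k$, uniformly in $1\le k\le K$. One estimator attains this value for all $k$.
\item[(ii)] Some regularized estimator has $r_k\le(2+o(1))\psi(k)$ for all $1\le k\le K$ if and only if $K=o(\sqrt{n/\log n})$.
\item[(iii)] Some regularized estimator has $r_k=O(\psi(k))$ for all $1\le k\le K$ if and only if $K=O(\sqrt{n/\log n})$.
\end{itemize}
Here $o$ and $O$ refer to the sequence.
\end{corollary}

\begin{proof}
For (i), combine Theorems~\ref{thm:lower} and~\ref{thm:upper}, and let $\alpha\to0$ slowly enough. The estimators in (ii) and (iii) have $r_K<\infty$, so they are $K$-consistent. The ratio $M_k/\psi(k)$ is largest at $k=1$, where it equals $2+4\psi(K)^2/(n\log en)$. Finally, $n\to\infty$, $\psi$ is increasing, and $\psi(\kappa\sqrt{n/\log n})\sim\frac\kappa2\sqrt{n\log n}$ for each fixed $\kappa>0$.
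\end{proof}

\begin{remark}
At the critical scale $K\sim\kappa\sqrt{n/\log n}$, the optimal relative risk for fixed $k$ is $(2k+\kappa^2+o(1))\log n$.
\end{remark}

\begin{remark}
The second term of \eqref{eq:M} is caused by the form \eqref{eq:model}, and not by ignorance of $\sigma$ alone. By Lemma~\ref{lem:prior}, no estimator has risk below $(2-o(1))\sigma^2\psi(k)$, even if $\sigma$ and $k$ are known. By Lemma~\ref{lem:sharp}, the sparse part $u^S$ of our solution attains this value up to the factor $1+\alpha$, knowing neither. Thus, when $K\gg\sqrt{n/\log n}$, the map $b\mapsto u^S$ is not a regularized estimator for any $R$.
\end{remark}

\section{Proximal Operator of $\T$}\label{sec:prox}

As for the WDSN functional \cite{YuHuang}, the proximal operator requires only one sorting.

\begin{theorem}\label{thm:prox}
Let $t>0$ and $y\in\R^n$. The minimizers of $\frac12\|z-y\|^2+t\T(z)$ are exactly the vectors obtained as follows. Choose
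\[
j\in\argmin_{0\le i\le K}\frac{\|y\|^2-\|y\|_{(i)}^2}{t+c_i},
\]
let $S$ index $j$ largest entries of $y$ in magnitude, and set
\[
z_S=y_S,\qquad z_{S^c}=\frac{c_j}{t+c_j}\,y_{S^c}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:reduce} holds for any positive weights. Apply it with $A=I$, $b=y$ and weights $c_j/t$. For $|S|=j$, we get $u^S=y_S$ and $V(S)=t\|y_{S^c}\|^2/(t+c_j)$, and $x^S$ is the displayed vector. For fixed $j$, the value $V(S)$ is least exactly when $S$ indexes $j$ largest entries.
\end{proof}

The operator is a hard thresholding rule with a data-driven threshold, except that small entries are attenuated instead of being set to zero.

\section{Algorithm and Convergence Analysis}\label{sec:alg}

For general $A$, Lemma~\ref{lem:reduce} involves all supports of size at most $K$. Algorithm~\ref{alg}, a variant of hard thresholding pursuit \cite{HTP}, avoids this enumeration. Once the $H_i$ are available, an iteration needs $K+1$ sortings and $K+1$ least-squares solves, each with at most $K$ unknowns.

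\begin{algorithm}[ht]
\caption{Thresholding pursuit for $\mathcal P_{\T}$}\label{alg}
\KwIn{$A$, $b$, $K$, $\alpha$}
\KwOut{Iterates $x^{(p)}=x^{S^{(p)}}$}
Set $S^{(0)}\leftarrow\varnothing$\;
\For{$p=0,1,2,\ldots$}{
Set $u\leftarrow u^{S^{(p)}}$\;
For $i=0,\ldots,K$, let $T_i$ index $i$ largest magnitudes of $u+A^\top H_i(b-Au)$\;
Let $S^{(p+1)}$ be a set among $T_0,\ldots,T_K$ with the least value of $V$\;
}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For all $1\le k\le K$, $x\in\Sigma_k$ and $\sigma>0$, the iterates satisfy
\[
\E\sup\big\{\|x^{(p)}-x\|^2:\ 2^p\ge\|b\|^2/\sigma^2\big\}
\le\big((1+\alpha)^4+o(1)\big)\,\sigma^2M_k .
\]
\end{theorem}

\begin{proof}
Rescaling $b$ does not change the sets that may be selected, so we take $\sigma=1$. Put $\zeta_p=V(S^{(p)})-V^*$. Let $S^*$ be an optimal set, $i=|S^*|$ and $u^*=u^{S^*}$. At iteration $p$, put $y=u+A^\top H_i(b-Au)$, $\tilde u=y_{T_i}$ and $\tilde\zeta=J_i(\tilde u)-V^*$. Then $\zeta_{p+1}\le\tilde\zeta$. Expansion around $u$ gives
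\[
J_i(z)=J_i(u)-\|y-u\|^2+\|z-y\|^2+\langle z-u,(G_i-I)(z-u)\rangle .
\]
Since $\tilde u$ is a closest $i$-sparse vector to $y$, we have $\|\tilde u-y\|\le\|u^*-y\|$. Using \eqref{eq:G}, and then Lemma~\ref{lem:crude} for each of $u$, $\tilde u$ and $u^*$, we obtain
\[
\tilde\zeta\le9\delta\big(\|\tilde u-u\|^2+\|u^*-u\|^2\big)\le C\delta\,(Y+\zeta_p+\tilde\zeta).
\]
For small $\delta$, this gives $\zeta_{p+1}\le\frac12\zeta_p+\frac12\sqrt\delta\,Y$. Since $\zeta_0\le V(\varnothing)\le\|b\|^2$, it follows that
\[
\zeta_p\le2^{-p}\|b\|^2+\sqrt\delta\,Y .
\]
Hence $S^{(p)}$ is acceptable whenever $2^p\ge\|b\|^2$, and Lemma~\ref{lem:sharp} applies.
\end{proof}

\begin{remark}
The noise level enters Theorem~\ref{thm:alg} only through a sufficient number of iterations, and running longer preserves the bound. The theorem gives the risk guarantee of a global minimizer. It does not assert that a global minimizer is found.
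\end{remark}

\section{Conclusion}\label{sec:end}

Two-homogeneity can remove the noise level from a regularized least-squares model, although the WDSN penalty itself does not achieve this. For designs with small $\delta$, the best relative risk of a fixed regularizer is $2\psi(k)+4\psi(K)^2/n$ to first order. The trimmed penalty \eqref{eq:penalty} attains it, so nothing is lost by restricting to two-homogeneous, symmetric penalties that do not depend on the sensing matrix. The extra term is negligible at every sparsity level exactly when $K=o(\sqrt{n/\log n})$.

The proofs use Gaussian noise, exactly sparse signals and a small restricted isometry constant. The exact risk for compressible signals, for coherent designs and for low-rank matrices remains to be determined.

\begin{thebibliography}{99}
\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. L. Donoho, I. M. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate, Ann. Statist. 34 (2006).
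\bibitem{BGH} Y. Baraud, C. Giraud, S. Huet, Gaussian model selection with an unknown variance, Ann. Statist. 37 (2009).
\bibitem{BCW} A. Belloni, V. Chernozhukov, L. Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, Biometrika 98 (2011).
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{CGO} M. Carlsson, D. Gerosa, C. Olsson, An unbiased approach to compressed sensing, arXiv:1806.05283.
\bibitem{CM} M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, arXiv:1903.10603.
\bibitem{Lava} V. Chernozhukov, C. Hansen, Y. Liao, A lava attack on the recovery of sums of dense and sparse signals, Ann. Statist. 45 (2017).
\bibitem{Derumigny} A. Derumigny, Improved bounds for square-root Lasso and square-root Slope, Electron. J. Stat. 12 (2018).
\bibitem{DJHS} D. L. Donoho, I. M. Johnstone, J. C. Hoch, A. S. Stern, Maximum entropy and the nearly black object, J. Roy. Statist. Soc. Ser. B 54 (1992).
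\bibitem{HTP} S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, SIAM J. Numer. Anal. 49 (2011).
\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{GN} R. Gribonval, M. Nikolova, A characterization of proximity operators, J. Math. Imaging Vision 62 (2020).
\bibitem{LiDing} L. Li, L. Ding, $\ell_1^2-\eta\ell_2^2$ regularization for sparse recovery, preprint, 2025.
\bibitem{Liu} K. Liu, Can one regularizer reproduce posterior means at two noise levels?, arXiv:2609.13926.
\bibitem{SuCandes} W. Su, E. Cand\`es, SLOPE is adaptive to unknown sparsity and asymptotically minimax, Ann. Statist. 44 (2016).
\bibitem{SunZhang} T. Sun, C.-H. Zhang, Scaled sparse linear regression, Biometrika 99 (2012).
\bibitem{TTG} K. Tono, A. Takeda, J. Gotoh, Efficient DC algorithm for constrained sparse optimization, preprint, 2017.
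\bibitem{VerduHan} S. Verd\'u, T. S. Han, A general formula for channel capacity, IEEE Trans. Inform. Theory 40 (1994).
\bibitem{WuZhou} Z. Wu, H. H. Zhou, Model selection and sharp asymptotic minimaxity, Probab. Theory Related Fields 156 (2013).
\bibitem{YuHuang} L. Yu, N. Huang, Sparse recovery via $\ell_1^2-\eta\ell_2^2$ minimization, arXiv:2606.05674.
\end{thebibliography}
\end{document}
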